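# Trading Rollouts for Tasks: Optimal Safety Certificates for Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety certificate for a multi-task policy is a lower confidence bound on the probability that its expected return on a new task reaches a threshold. The certificate of Schnitzer et al. (2026) uses $n$ tasks with $m$ rollouts each and starts by bounding the performance on every task. This leaves a gap of order at least $m^{-1/2}$, however large $n$ is. We determine how much of this gap is unavoidable for certificates that are valid under every task distribution. When the true return densities are regular of order $\alpha\ge2$, the optimal gap stays constant for $m\le3$. It is exactly of order
$$(n\,m^{9/2})^{-1/(4\alpha+4)}$$
for $4\le m\le n^\gamma$, where $\gamma<2/(4\alpha-5)$. Beyond this range, counting per-task bounds already attains the optimal exponent. We also give a four-rollout certificate that needs no knowledge of the return densities and loses only a logarithmic factor.

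## 1 Introduction

A policy trained on many tasks is eventually deployed on a task that nobody has tested. Its *safety* is the probability that its expected return on that task reaches a required level $B$. Schnitzer et al. (2026) certify safety without assumptions on the task distribution. They sample $n$ tasks, compute a lower confidence bound on each from $m$ rollouts, and count the bounds that reach $B$.

In that procedure, tasks cannot replace rollouts. A task whose performance lies within about $m^{-1/2}$ of $B$ cannot be classified, and sampling more tasks does not reduce the share of such tasks. Deconvolution avoids classifying individual tasks, but it trusts a model of the rollout noise, which a safety certificate should not do.

We ask how tight a certificate can be if it must remain valid when any such model is wrong. For return densities that are regular of order $\alpha$, we show that a gap $\varepsilon$ polynomially smaller than $m^{-1/2}$ is attainable if and only if $m\ge4$ and
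$$n\gtrsim \varepsilon^{-(4\alpha+4)}\,m^{-9/2}.$$
Tasks can therefore replace rollouts, at an exchange exponent $9/2$ that does not depend on $\alpha$.

The main difficulty is that the model cannot be checked task by task. For the upper bound, we build a score whose expectation is at most the indicator of success for *every* return law. The score penalises departures from a working model through a squared residual, which four independent blocks of rollouts estimate without bias. For the lower bound, we replace tasks near the threshold by polynomial interpolants of their neighbours. The interpolants leave the model, and the same squared residual is the largest trace they leave in the data.

## 2 Related Work

**Guarantees from per-task estimates.** Our problem is that of Schnitzer et al. (2026). The same tail probability is studied in nested simulation (Gordy & Juneja, 2010; Giles & Haji-Ali, 2019), with error bounds that rely on regularity of the true distribution. For binary outcomes, Basu et al. (2023) and Wang et al. (2026) give intervals that are valid for every mixing distribution. The latter also establish minimax rates in the total budget. For bounded mixing densities, their allowance for unclassified tasks is $O(m^{-1/2})$. Binary rollouts reveal only $m$ moments of the performance distribution (see Singh & Singh, 2026). We quantify what real-valued returns add.

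**Deconvolution.** Rates for a latent distribution are known under a specified noise law (Fan, 1991; Dattner et al., 2011). Repeated measurements allow the noise law to be estimated (Delaigle et al., 2008; Kato & Sasaki, 2018). These guarantees assume additive, independent noise. Our certificates remain valid for arbitrary task-dependent return laws.

**Mixtures with grouped samples.** The closest structural result is due to Vandermeulen & Scott (2019). A *finite* mixture of linearly independent components is determined by groups of four samples, and three need not suffice. Vandermeulen & Saitenmacher (2022) extend this result, and Wei & Nguyen (2022) give estimation rates for finite parametric mixtures. The transition between three and four is thus not our discovery. Our contribution is the optimal finite-sample rate in both $n$ and $m$, for a continuum of tasks and against unrestricted alternatives. We know of no earlier result of this kind.

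**Borrowed techniques.** Our contour formula is a weighted form of that of Pleijel (1963). Products of independent replicates are a standard way to estimate a squared error, used for model checking by Johnson et al. (2024). Section 5.2 optimises over simultaneous confidence bounds, as do Brennan et al. (2020) and Ignatiadis & Wager (2022). The lower bound combines Le Cam's two-point method with classical moment matching by divided differences (Karlin & Studden, 1966).

## 3 Background

**Tasks and returns.** We fix the policy and scale returns to $[0,1]$. A task is identified with the law $P$ of its return, and its performance $J$ is the mean of $P$. Every law on $[0,1]$ arises from a one-step MDP. A task distribution $\mathcal D$ is a distribution over such laws, and
$$S_{\mathcal D}(B)=\Pr_{P\sim\mathcal D}[J\ge B].$$
We observe $m$ i.i.d. returns from each of $n\ge2$ i.i.d. tasks.

**Concentration.** Let $\bar Y$ and $V$ be the mean and unbiased sample variance of $n$ i.i.d. variables with expectation $\mu$, taking values in an interval of length $D$. Maurer & Pontil (2009) show that, with probability at least $1-\delta$,
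$$\mu\ge \bar Y-\sqrt{\frac{2V\ln(2/\delta)}{n}}-\frac{7D\ln(2/\delta)}{3(n-1)}.\tag{1}$$
For variables in $[0,1]$ and $x\ge\mu$, Hoeffding (1963) gives $\Pr[\bar Y\ge x]\le e^{-n\,\mathrm{kl}(x,\mu)}$, and likewise for the lower tail. The binary relative entropy $\mathrm{kl}(x,\mu)$ is at least $2(x-\mu)^2$ and at least $(\sqrt x-\sqrt\mu)^2$.

## 4 Problem Setting

Fix $\delta\in(0,1/2)$. As in Schnitzer et al. (2026), certificates read only the returns.

**Definition 4.1 (Soundness and gap).** A certificate is a possibly randomised statistic $\hat S\in[0,1]$. It is *sound* if $\Pr_{\mathcal D}[\hat S\le S_{\mathcal D}(B)]\ge1-\delta$ for every $\mathcal D$. Its *gap* at $\mathcal D$ is $\mathbb E_{\mathcal D}(S_{\mathcal D}(B)-\hat S)_+$.

We demand soundness everywhere and measure the gap at regular distributions. Let $\Theta\subset(0,1)$ be a compact interval with $B$ in its interior. Write $\Delta_h$ for the forward difference in $\theta$, and put $\|f\|_{(j)}=\sum_{i\le j}\int_\Theta|f^{(i)}|$.

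**Definition 4.2 (Regularity).** Let $\alpha\ge2$ be an integer. A family of densities $(p_\theta)_{\theta\in\Theta}$ on $[0,1]$, where $p_\theta$ has mean $\theta$, is *$\alpha$-regular* with constant $\kappa$ if $1/\kappa\le p_\theta\le\kappa$ and the following hold.

- **(R1)** $\|\Delta_h^jp_\theta\|_\infty\le\kappa h^j$ for $1\le j<\alpha$, and $\|\Delta_h^\alpha p_\theta\|_2\le\kappa h^{\alpha-1/2}$.
- **(R2)** There is a linear map $f\mapsto g_f$, from smooth functions on $\Theta$ to functions on $[0,1]$, with $\int g_fp_\theta=f(\theta)$ for all $\theta$ and
$$\|g_f\|_1\le\kappa\|f\|_{(\alpha)},\qquad \sup|g_f|+\mathrm{TV}(g_f)\le\kappa\|f\|_{(\alpha+1)}.$$

Here TV is the total variation of a function. A task distribution is *$\alpha$-regular* if it draws $p_\theta$ from such a family, with $\theta$ having a density in $[1/\kappa,\kappa]$ on $\Theta$.

Informally, one rollout blurs the performance by $\alpha$ derivatives. For a fixed family, let $\mathrm{Gap}^*(n,m)$ be the infimum, over sound certificates, of the largest gap at its regular task distributions.

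Constants $c$ and $C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $\alpha,\kappa,\Theta,B,\delta$ and the exponents $\gamma,\eta$ below. They never depend on $n$ or $m$.

### 4.1 Illustrative Example

Let $\theta$ be uniform on $[3/8,5/8]$. With probability $1/2$ an episode goes astray, and its return is uniform on $[0,1]$. Otherwise the return is $2\theta-1/2$ plus $\alpha$ independent disturbances, each uniform on $[-\frac1{4\alpha},\frac1{4\alpha}]$. This distribution is $\alpha$-regular (Appendix E). Every return is possible in every task, so a bounded number of rollouts never classifies a task with vanishing error.

## 5 Optimal Performance Certificates

### 5.1 The Optimal Gap

**Theorem 5.1 (Optimal gap).** *Fix an $\alpha$-regular family and put $\gamma_*=2/(4\alpha-5)$.*

*(a) If $m\le3$, then $\mathrm{Gap}^*(n,m)\asymp1$.*

*(b) If $4\le m\le n^\gamma$ for a fixed $\gamma<\gamma_*$, then*
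$$\mathrm{Gap}^*(n,m)\asymp(n\,m^{9/2})^{-1/(4\alpha+4)}.$$

*(c) If $m\ge n^{\gamma_*}$, then for every fixed $\eta>0$,*
$$m^{-1/2-\eta}+n^{-1/2}\lesssim \mathrm{Gap}^*(n,m)\lesssim\sqrt{\ln n/m}+n^{-1/2}.$$

*The lower bounds hold at each regular $\mathcal D$, even for a sound certificate designed for that $\mathcal D$.*

*Proof sketch.* A contour integral expresses the threshold indicator through the functions $1/(J-z)$, with $z$ complex. By (R2), there is a statistic whose expectation $u$ equals $1/(J-z)$ when the model is right. Whether or not it is right, the residual $R=1-(J-z)u$ satisfies
$$\frac1{J-z}=u(1+R)+\frac{R^2}{J-z}.$$
Both $u(1+R)$ and $|R|^2$ have unbiased estimates from four blocks of rollouts. Subtracting a multiple of $|R|^2$ therefore gives a universally valid score. A fifth block, when available, confines this correction to tasks within about $m^{-1/2}$ of $B$.

For the lower bound, we modify an $\varepsilon$ fraction of the tasks. The leading term that cannot be cancelled has two factors of size $\sqrt m\,\varepsilon$, coming from the mean. It has two more of size $\sqrt m\,\varepsilon^{\alpha-1/2}$, coming from the fine structure of the density. The modified tasks hide among an $m^{-1/2}$ fraction of all tasks. The $\chi^2$-divergence per task is then at most of order
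$$\frac{\varepsilon^2}{m^{-1/2}}\big(m^2\varepsilon^{2\alpha+1}\big)^2=m^{9/2}\varepsilon^{4\alpha+4}.$$
Appendices A–C contain the full proof. ∎

The theorem also shows what it costs to distrust the model. Suppose validity were required only within the family. Apply (R2) to a smooth step rising from 0 to 1 on $[B,B+\varepsilon]$. This gives a one-rollout statistic of variance $O(\varepsilon^{1-2\alpha})$, so by Chebyshev's inequality $O(\varepsilon^{-(2\alpha+1)})$ tasks suffice for gap $O(\varepsilon)$. A sound certificate with any fixed $m\ge4$ needs order $\varepsilon^{-(4\alpha+4)}$ tasks, which is more than the square of that number.

### 5.2 Certifying Without a Working Model

The certificate in part (b) is always sound, but its tightness depends on being given the right family. For fixed $m$, this knowledge is worth at most a logarithm.

**Theorem 5.2 (Model-free certificate).** *For $m=4$ there are certificates $\hat S(B)$, $B\in(0,1)$, computed from the returns and $\delta$ alone, with the following property. For every $\mathcal D$, with probability at least $1-\delta$, we have $\hat S(B)\le S_{\mathcal D}(B)$ for all $B$. If $\mathcal D$ is $\alpha$-regular, then on the same event*
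$$\sup_B\big(S_{\mathcal D}(B)-\hat S(B)\big)\lesssim(\ln n/n)^{1/(4\alpha+4)}.$$

*Proof sketch.* Four rollouts estimate $\mathbb E[J^kP(I)P(I')]$ for $k\le2$ and dyadic intervals $I,I'$. A convex program finds the best lower bound that these estimates support. A Haar expansion of the previous score is feasible for this program. Details are in Appendix D. ∎

## 6 Comparison to Per-Task Guarantees

**Proposition 6.1.** *At a regular $\mathcal D$, the certificate in Theorem 5.1 of Schnitzer et al. (2026) has gap at least $cm^{-1/2}-\beta$. This holds for any choice of per-task bounds with error probability $\beta\le1/4$.*

*Proof.* Their defining equation implies that a non-trivial certified level $s$ satisfies $\Pr[\mathrm{Bin}(n,s)\ge K]\le\delta/(n+1)<1/2$. Here the integer $K$ is at most the number of per-task bounds $\tilde J$ that reach $B$. A binomial variable with mean at least $K$ reaches $K$ with probability at least $1/2$. Hence $s\le K/n$ and $\mathbb Es\le\Pr[\tilde J\ge B]$.

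For $\theta<B$ we have $\Pr_\theta[\tilde J\ge B]\le\beta$. By (R1), the $m$-rollout laws of any two tasks within $c/\sqrt m$ of $B$ are at total variation distance at most $1/4$. So $\Pr_\theta[\tilde J\ge B]\le1/2$ for $\theta\in[B,B+c/\sqrt m]$. Integrating over $\theta$ proves the claim. ∎

With their recommended choice $\beta\asymp\delta/n$, the comparison for $\alpha=2$ is as follows.

| Rollouts $m$ | Their gap is at least of order | Optimal gap |
|---|---|---|
| $3$ | $1$ | $\Theta(1)$ |
| $4$ | $1$ | $\Theta(n^{-1/12})$ |
| $n^{1/3}$ | $n^{-1/6}$ | $\Theta(n^{-5/24})$ |
| $n^{2/3}$ | $n^{-1/3}$ | $n^{-1/3+o(1)}$ |

Budgets with $m\ge n$, like those in their experiments, fall under part (c). On regular distributions, no sound method has a better exponent there than counting.

## 7 Conclusion

We have found the optimal order of the certification gap when rollouts are scarce, and the point at which per-task bounds attain the optimal exponent. These are statements about rates: we have not optimised constants or run experiments. The subpolynomial factor in part (c) is not determined here. Certificates that also read task descriptions lie outside our lower bound.

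## References

- Basu, P., Brill, B., and Yekutieli, D. Exact confidence intervals for the mixing distribution from binomial mixture distribution samples. arXiv:2311.14424, 2023.
- Brennan, J., Vinayak, R. K., and Jamieson, K. Estimating the number and effect sizes of non-null hypotheses. *ICML*, 2020.
- Dattner, I., Goldenshluger, A., and Juditsky, A. On deconvolution of distribution functions. *Ann. Statist.*, 2011.
- Delaigle, A., Hall, P., and Meister, A. On deconvolution with repeated measurements. *Ann. Statist.*, 2008.
- Fan, J. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.
- Giles, M. B. and Haji-Ali, A.-L. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.*, 2019.
- Gordy, M. B. and Juneja, S. Nested simulation in portfolio risk measurement. *Management Science*, 2010.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
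- Ignatiadis, N. and Wager, S. Confidence intervals for nonparametric empirical Bayes analysis. *JASA*, 2022.
- Johnson, D. D., Tarlow, D., Duvenaud, D., and Maddison, C. J. Experts don't cheat: Learning what you don't know by predicting pairs. *ICML*, 2024.
- Karlin, S. and Studden, W. J. *Tchebycheff Systems*. Interscience, 1966.
- Kato, K. and Sasaki, Y. Uniform confidence bands in deconvolution with unknown error distribution. *J. Econometrics*, 2018.
- Maurer, A. and Pontil, M. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- Pleijel, Å. On a theorem by P. Malliavin. *Israel J. Math.*, 1963.
- Schnitzer, Y., Jackermeier, M., Abate, A., and Parker, D. Probabilistic performance guarantees for multi-task reinforcement learning. arXiv:2602.02098, 2026.
- Singh, P. and Singh, P. What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245, 2026.
- Vandermeulen, R. A. and Saitenmacher, R. Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164, 2022.
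- Vandermeulen, R. A. and Scott, C. D. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.
- Wang, X., Li, K., and Yang, L. Adaptive sampling and minimax inference for quantum link fidelity across sessions. arXiv:2612.41514, 2026.
- Wei, Y. and Nguyen, X. Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Ann. Statist.*, 2022.

## A Minorants of the Threshold Indicator

For $0\le\varepsilon\le1$, let $\Gamma_\varepsilon$ be the polygonal path $B+i\varepsilon\to B+i\to2+i\to2$. Write $d=d(z)$ for the distance from $z$ to $[0,1]$. For $\varepsilon>0$, let $\nu$ be arc length on $\Gamma_\varepsilon$ plus a point mass $\varepsilon$ at $B+i\varepsilon$. On this path, $\varepsilon\le d\le\sqrt2$ and $|z-B|\le\sqrt5\,d$. Moreover,
$$\int d^{-p}\,\mathrm d\nu\lesssim\varepsilon^{1-p}\qquad\text{for each fixed }p>1.\tag{2}$$

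For integers $0\le k\le M$, define the polynomials
$$b_k(t)=\binom Mkt^k(1-t)^{M-k},\qquad \chi_k=\frac{b_k}{b_k(B)},\qquad T_k(t)=\Pr[\mathrm{Bin}(M-1,t)\ge k],$$
with $T_0=0$ when $M=0$. Let $\mu_k$ be the complex measure $-i\,\mathrm dz/(\pi\chi_k(z))$ on $\Gamma_\varepsilon$, plus a point mass $\varepsilon(1/\pi+i/2)$ at $B+i\varepsilon$.

On $\Gamma_0$ we have $|z|\ge B$ and $|1-z|\ge1-B$. Thus $|\chi_k|\ge1$ there, and $|\mu_k|\le\nu$.

**Lemma A.1.** *Suppose $|k-MB|\le\sqrt M$, $0<\varepsilon\le1$ and $\varepsilon\sqrt M\le1$. Put $e_0=\varepsilon\sqrt M/(B(1-B))$ and*
$$L_k(t)=T_k(t)+\chi_k(t)\Big(\mathrm{Re}\int\frac{\mu_k(\mathrm dz)}{t-z}-e_0\Big).$$
*Then $L_k(t)\le\mathbf 1\{t\ge B\}$ on $[0,1]$. For $t\ne B$,*
$$\mathbf 1\{t\ge B\}-L_k(t)\le\chi_k(t)\Big(2e_0+\frac{\varepsilon^2}{\varepsilon^2+(t-B)^2}\Big).$$

*Proof.* By continuity we may assume $t\ne B$. The path $\Gamma_0$ and its mirror image bound a rectangle, traversed clockwise, that contains 1 but not 0. Write
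$$1/\chi_k=(1-T_k)/\chi_k+T_k/\chi_k.$$
The first term is analytic inside the rectangle, because $(1-z)^{M-k}$ divides $1-T_k$. The second is analytic outside and vanishes at infinity, because $z^k$ divides $T_k$ and $\deg T_k<M$. Cauchy's formula, applied to each term, and conjugate symmetry give
$$\mathbf 1\{t\ge B\}=T_k(t)+\chi_k(t)\,\mathrm{Re}\int_{\Gamma_0}\frac{-i\,\mathrm dz}{\pi\chi_k(z)(t-z)}.$$
With $s=(t-B)/\varepsilon$, it follows that
$$\mathbf 1\{t\ge B\}-L_k(t)=\chi_k(t)\Big[e_0+\frac{1/2-s/\pi}{1+s^2}+\frac1\pi\mathrm{Re}\int_0^\varepsilon\frac{\mathrm dy}{\chi_k(B+iy)(t-B-iy)}\Big].$$

We have $\chi_k'/\chi_k=(k-Mz)/(z(1-z))$, and $|k-Mz|\le2\sqrt M$ on the segment of integration. Hence
$$|1/\chi_k(B+iy)-1|\le 2\sqrt M\,y/(B(1-B)).$$
Since $|t-B-iy|\ge y$, replacing $\chi_k(B+iy)$ by 1 changes the bracket by at most $e_0$. After this replacement, the bracket equals
$$e_0+\frac1{2(1+s^2)}+\psi(s),\qquad\text{where}\quad \psi(s)=\frac1\pi\Big(\arctan\frac1s-\frac s{1+s^2}\Big).$$

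It remains to show that $|\psi(s)|\le1/(2(1+s^2))$. The function $\psi$ is odd. On $(0,\infty)$ it decreases from $1/2$ to 0, with derivative $-2/(\pi(1+s^2)^2)$. The difference $1/(2(1+s^2))-\psi(s)$ vanishes at both ends of this half-line. Its derivative $(2/\pi-s)/(1+s^2)^2$ is first positive and then negative, so the difference is nonnegative. ∎

**Lemma A.2.** *Let $t\in[0,1]$, let $z\mapsto u_z\in\mathbb C$ be any bounded measurable function, and put $R_z=1-(t-z)u_z$. Define*
$$\Phi_k(t,u)=\mathrm{Re}\int u_z(1+R_z)\,\mathrm d\mu_k-\int\frac{|R_z|^2}{d}\,\mathrm d\nu.$$
*Then*
$$0\le\mathrm{Re}\int\frac{\mu_k(\mathrm dz)}{t-z}-\Phi_k(t,u)\le2\int\frac{|R_z|^2}{d}\,\mathrm d\nu.$$

*Proof.* Integrate the identity $1/(t-z)=u_z(1+R_z)+R_z^2/(t-z)$, which is Newton's step for a reciprocal. Then use $|t-z|\ge d$ and $|\mu_k|\le\nu$. ∎

Let $g_z$ be the function that (R2) assigns to $\theta\mapsto1/(\theta-z)$, treating real and imaginary parts separately. It depends continuously on $z$. For $j\ge1$ we have $\|1/(\cdot-z)\|_{(j)}\lesssim d^{-j}$. Therefore
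$$\|g_z\|_1\lesssim d^{-\alpha},\qquad \sup|g_z|+\mathrm{TV}(g_z)\lesssim d^{-\alpha-1},\qquad\|g_z\|_2\lesssim d^{-\alpha-1/2}.\tag{3}$$

## B Proof of the Upper Bounds in Theorem 5.1

All outputs are clipped to $[0,1]$. Part (a) is trivial.

For part (c), put $r=\sqrt{\ln n/(2m)}$, and let $Y$ indicate that a task's sample mean is at least $B+r$. By Hoeffding's inequality, $\mathbb EY\le S_{\mathcal D}(B)+1/n$ for every $\mathcal D$. For regular $\mathcal D$, also $\mathbb EY\ge S_{\mathcal D}(B)-2\kappa r-1/n$. Apply (1) and subtract $1/n$.

For part (b), put
$$w=m^{-1/2},\qquad\varepsilon=(w^9/n)^{1/(4\alpha+4)},\qquad\lambda=\ln n.$$
The assumption on $m$ gives $w/\varepsilon\ge n^c$ and $\varepsilon\ge n^{-1/3}$. For $n$ below a constant we output 0, so assume that $n$ is large.

### B.1 The score

Let $M=\lfloor m/5\rfloor$. From each task, take one block of $M$ returns and four further disjoint blocks of $\max(1,M)$ returns.

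Replace each return $X$ in the first block by an independent Bernoulli$(X)$ variable. Let $N$ be their sum and $N'$ the sum of the first $M-1$ of them, with $N'=-1$ if $M=0$. Under any law $P$ we have $N\sim\mathrm{Bin}(M,J)$.

Let $\mathcal K=\{0\le k\le M:|k-MB|\le\sqrt M\}$. Stirling's formula and Hoeffding's inequality give
$$|\mathcal K|\,b_k(B)\gtrsim1\quad(k\in\mathcal K),\qquad \frac1{|\mathcal K|}\sum_{k\in\mathcal K}\chi_k(J)\lesssim\Pr\nolimits_P[N\in\mathcal K]\lesssim e^{-c(J-B)^2/w^2}.\tag{4}$$
For bounded $M$, including $M=0$, these bounds are immediate.

Let $\bar X_1,\bar X_2$ be the means of the next two blocks. Let $G_1(z),G_2(z)$ be the means of $g_z$ over the last two blocks, each projected onto the disc about 0 of radius $1/d+\lambda wd^{-\alpha-1}$. Define
$$\hat R_j(z)=1-(\bar X_j-z)G_j(z),$$
$$W_k=\mathrm{Re}\int G_2(1+\hat R_1)\,\mathrm d\mu_k-\int\frac{\mathrm{Re}\big(\hat R_1\overline{\hat R_2}\big)}d\,\mathrm d\nu,$$
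$$Y=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\Big(\mathbf 1\{N'\ge k\}+\frac{\mathbf 1\{N=k\}}{b_k(B)}(W_k-e_0)\Big).$$

Fix an arbitrary $P$ and put $u_z=\mathbb E_PG_1(z)$. The blocks are independent, so $\mathbb E_PW_k=\Phi_k(J,u)$. Lemmas A.1 and A.2 now give
$$\mathbb E_PY=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\Big(T_k(J)+\chi_k(J)\big(\Phi_k(J,u)-e_0\big)\Big)\le\mathbf 1\{J\ge B\}.\tag{5}$$

### B.2 Bias at a regular distribution

Under $p_\theta$, the unprojected mean of $g_z$ has expectation $U=1/(\theta-z)$, and $|U|\le1/d$. By (3) and Hoeffding's inequality, the projection acts with probability $O(e^{-c\lambda^2})$. Hence
$$|1-(\theta-z)u_z|\lesssim d^{-\alpha-1}e^{-c\lambda^2},$$
which decays faster than any power of $n$. Both lemmas, together with (4), then yield
$$S_{\mathcal D}(B)-\mathbb EY\lesssim\int_\Theta e^{-c(\theta-B)^2/w^2}\Big(e_0+\frac{\varepsilon^2}{\varepsilon^2+(\theta-B)^2}\Big)\mathrm d\theta+\varepsilon\lesssim we_0+\varepsilon\lesssim\varepsilon.\tag{6}$$

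### B.3 Variance at a regular distribution

Norms in this step are $L^2$ norms under $p_\theta$. The projection is a contraction that fixes $U$, so $\|G_j-U\|\lesssim wd^{-\alpha-1/2}$ by (3). Also $\|\bar X_j-\theta\|\lesssim w$. Put
$$\xi=1+|\theta-B|/w,\qquad \rho=\xi\,(w+d)\,w\,d^{-\alpha-1/2}.$$
We have $\hat R_j=-(\bar X_j-z)(G_j-U)-(\bar X_j-\theta)U$. By independence,
$$\|\hat R_j\|\lesssim(|\theta-z|+w)\,wd^{-\alpha-1/2}+w/d\lesssim\rho,\qquad \|G_j\|\lesssim(1+\rho)/d.$$
Minkowski's inequality, (2) and $\varepsilon\le w$ give
$$\|W_k\|\lesssim\int\frac{1+\rho^2}d\,\mathrm d\nu\lesssim\varepsilon^{-1}+\xi^2\big(w^4\varepsilon^{-2\alpha-1}+w^2\varepsilon^{1-2\alpha}\big)\lesssim\xi^2w^4\varepsilon^{-2\alpha-1}.$$
Given $\theta$, the count $N$ is independent of the $W_k$. By (4),
$$\mathbb EY^2\lesssim1+w^8\varepsilon^{-4\alpha-2}\int_\Theta\xi^4e^{-c(\theta-B)^2/w^2}\mathrm d\theta\lesssim1+w^9\varepsilon^{-4\alpha-2}\lesssim n\varepsilon^2.\tag{7}$$

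### B.4 Range under an arbitrary law

Let $E$ be the event that $N\notin\mathcal K$ or $\max_j|\bar X_j-B|\le\lambda w$. For every $P$ we have $\Pr_P[E^c]\lesssim e^{-c\lambda^2}$. This follows from (4) if $|J-B|>\lambda w/2$, and from Hoeffding's inequality for the $\bar X_j$ otherwise.

If $N\notin\mathcal K$, then $|Y|\le1$. On the rest of $E$,
$$|G_j|\lesssim\lambda(w+d)d^{-\alpha-1},\qquad 1+|\hat R_j|\lesssim\lambda^2(w+d)^2d^{-\alpha-1}.$$
Thus, throughout $E$, (2) gives
$$|Y|\lesssim\lambda^4w^4\varepsilon^{-2\alpha-2}=n\varepsilon\cdot\lambda^4\varepsilon^{2\alpha+1}w^{-5}\le n\varepsilon\cdot\lambda^4(\varepsilon/w)^5=o(n\varepsilon).$$
Outside $E$, (3) still gives $|Y|\lesssim\varepsilon^{-2\alpha-2}$, which is polynomial in $n$.

Let $\tilde Y$ be $Y$ clipped to $[-n\varepsilon,n\varepsilon]$. For large $n$, the bounds above show that $|\mathbb E_P\tilde Y-\mathbb E_PY|\le\varepsilon$ for all $P$.

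The certificate applies (1) to the $n$ scores $\tilde Y$ and subtracts $\varepsilon$. It is sound by (5). At a regular $\mathcal D$, (6) and (7) bound its gap by a constant times
$$\varepsilon+\sqrt{\mathbb EY^2/n}+n\varepsilon/(n-1)\lesssim\varepsilon.\qquad∎$$

## C Proof of the Lower Bounds in Theorem 5.1

Fix a regular $\mathcal D$. Suppose that $S_{\mathcal D'}(B)\le S_{\mathcal D}(B)-r$, and that the laws of one task's data under $\mathcal D'$ and $\mathcal D$ have $\chi^2$-divergence at most $1/(5n)$. The full data laws are then at total variation distance at most $\frac12\sqrt{e^{1/5}-1}<\frac14$. Soundness at $\mathcal D'$ implies
$$\Pr\nolimits_{\mathcal D}[\hat S\le S_{\mathcal D}(B)-r]\ge1-\delta-\tfrac14\ge\tfrac14,$$
so the gap at $\mathcal D$ is at least $r/4$.

Reweighting the two sets $\{\theta\ge B\}$ and $\{\theta<B\}$ gives such a $\mathcal D'$ with $r\asymp n^{-1/2}$. For parts (b) and (c), it now suffices to prove the following.

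**Proposition C.1.** *Fix $\eta>0$. For $0<h\le cm^{-1/2-\eta}$, there is a $\mathcal D'$ with $S_{\mathcal D}(B)-S_{\mathcal D'}(B)\gtrsim h$ and per-task divergence $\chi^2\lesssim m^{9/2}h^{4\alpha+4}$.*

Indeed, take $h=c\min\{(nm^{9/2})^{-1/(4\alpha+4)},\,m^{-1/2-\eta}\}$. In part (b), the first entry is the minimum once $\eta$ is small enough in terms of $\gamma$. In part (c), the second entry is the minimum.

Throughout the proof, put
$$w=m^{-1/2},\qquad a=\sqrt m\,h,\qquad b=\sqrt m\,h^{\alpha-1/2},\qquad\tau=a^2b^2.$$
Note that $b\le a\le1$.

### C.1 A divergence bound

**Lemma C.2.** *Let $p$ be a density, and let $v_1,\dots,v_r\in L^2$ have integral zero. Put $\omega_j=\sqrt m\|v_j\|_2$ and $q_x=p+\sum_jx_jv_j$. Let $\sigma$ be a finitely supported signed measure on $\mathbb R^r$ such that*
$$\Big|\int x^e\,\mathrm d\sigma\Big|\;\omega^e\le A^{|e|}\tau\qquad\text{for every multi-index }e.\tag{8}$$
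*Then every density $p'\ge1/\kappa$, with $\omega_0=\sqrt m\|p-p'\|_2$, satisfies*
$$\int\frac{\big(\int q_x^{\otimes m}\,\mathrm d\sigma(x)\big)^2}{p'^{\otimes m}}\le\tau^2e^{\kappa(\omega_0+rA)^2}.$$

*Proof.* Put $v_0=p-p'$ and $x_0=1$. Then
$$\int q_xq_{x'}/p'=1+\sum_{j,k\ge0}x_jx'_kH_{jk},$$
where $H_{jk}=\int v_jv_k/p'$ satisfies $|H_{jk}|\le\kappa\omega_j\omega_k/m$. The quantity to be bounded is the integral of the $m$-th power of this expression against $\sigma\otimes\sigma$. Expanding and using $\binom ml\le m^l/l!$ bounds it by
$$\sum_{l\ge0}\frac{\kappa^l}{l!}\Big(\sum_{j_1,\dots,j_l}\Big|\int x_{j_1}\cdots x_{j_l}\,\mathrm d\sigma\Big|\,\omega_{j_1}\cdots\omega_{j_l}\Big)^2.$$
By (8), the inner sum is at most $\tau(\omega_0+rA)^l$. ∎

For each $\theta\in[B,B+h/2)$, we will choose $p\in\{p_\theta,p_{\theta+h}\}$, directions $v_j$ and a measure $\sigma$ with the following properties.

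1. $\sigma$ has total mass zero and bounded total variation, and it satisfies (8) with $r,A=O(1)$.
2. Each atom $x$ gives a probability density $q_x$. Negative atoms give densities $p_{\theta+jh}$, for integers $0\le j\le C$.
3. Exactly one atom gives a mean below $B$, and its mass is at least $c>0$.

The measure $\sigma$ will not depend on $\theta$. All parameters $\theta+jh$ lie in $\Theta$ when $h$ is small.

### C.2 Interpolated tasks: the case $\alpha\ge3$ or $mh\ge1$

Choose a constant integer $K$ with $(K-1)\frac{2\eta}{1+2\eta}\ge\alpha$. Since $a\le h^{2\eta/(1+2\eta)}$, we have $a^{K-1}\le b$. The case assumption gives $h^{2\alpha-5}\le m$, which is equivalent to $b\le a^2$.

Take $p=p_\theta$ and $v_j=\Delta_h^jp_\theta$ for $1\le j<K$. Consider the curve $x_j(t)=\binom tj$. The function $q_{x(t)}$ is Newton's interpolant. It has mean $\theta+th$, and it equals $p_{\theta+th}$ for $t=0,\dots,K-1$. Let $\sigma$ put mass $(-1)^l\binom{2K}l$ at $x((l-1)/2)$, for $l=0,\dots,2K$.

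The negative atoms are those with $t=0,\dots,K-1$. By (R1), $\|q_x-p\|_\infty\lesssim h$ at every atom, so property 2 holds. Only $t=-1/2$ gives a mean below $B$, and this atom has mass 1. This is property 3.

To check (8), note that $\sigma$ is a difference of order $2K$ in $t$. Hence $\int x^e\,\mathrm d\sigma=0$ unless $\sum_jje_j\ge2K$. In that case the integral is at most $C^{|e|}$ in absolute value. By (R1), $\omega_j\lesssim a^j$ for $j<\alpha$, and $\omega_j\lesssim b$ for $j\ge\alpha$.

Each factor with $j\ge\alpha$ contributes at most $K-1$ to $\sum_jje_j$. According to whether there are zero, one, two or at least three such factors, $\omega^e$ is at most $C^{|e|}$ times
$$a^{2K},\qquad a^{K+1}b,\qquad a^2b^2,\qquad b^3.$$
Each of these is at most $\tau$, which proves property 1.

### C.3 Adding a rare task: the case $\alpha=2$ and $mh<1$

Now $b=a\sqrt h$ and $a^2\le b$, so the cubic term $b^3$ must also be cancelled. We do this by adding a rare task far from the model. Take
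$$p=p_{\theta+h},\qquad v_1=\tfrac12(p_{\theta+2h}-p_\theta),\qquad v_2=\tfrac12\Delta_h^2p_\theta,$$
and call the coordinates $(x,y)$. Then $\omega_1\lesssim a$ and $\omega_2\lesssim b$, and both directions have supremum norm $O(h)$. The mean of $q_{(x,y)}$ is $\theta+(1+x)h$.

Let $L=c_0/h$, with $c_0\le1$ small enough that $L\|v_2\|_\infty\le1/(2\kappa)$. For small $h$ we have $L\ge1$. For each $y\in\{-L,0,\frac14,1,\frac94\}$, the measure $\sigma$ splits the mass $L/\prod_{y'\ne y}(y-y')$ equally between the points
$$\Big(\pm\sqrt{\tfrac{y(y+L)}{L+1}},\;y\Big).$$
The product runs over the other four values.

The five masses have signs $+,-,+,-,+$. The first is at most $L^{-3}$, and the others have absolute value $\asymp1$. The negative atoms $(0,0)$, $(-1,1)$ and $(1,1)$ give $p_{\theta+h}$, $p_\theta$ and $p_{\theta+2h}$. Every atom gives a density, by the choice of $L$. The atoms with $y=9/4$ have $3/2\le|x|\le9/4$, and all others have $|x|\le1$. This proves properties 2 and 3.

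Let $I_{jk}=\int x^jy^k\,\mathrm d\sigma$. It vanishes for odd $j$. For even $j$, it is $L$ times the fourth divided difference of a polynomial in $y$ of degree $j+k$. It therefore vanishes for $j+k\le3$. Three cases remain.

- **$(j,k)=(4,0)$.** Here $I_{40}=L/(L+1)^2\lesssim h$, and $a^4h=\tau$.
- **Other pairs with $j\ge2$.** The atom $(0,-L)$ does not contribute, so $|I_{jk}|\le C^{j+k}$. Also $a^jb^k\le\max(a^2b^2,a^4b,a^6)=\tau$.
- **$j=0$ and $k\ge4$.** Here $|I_{0k}|\le C^kL^{k-3}$. Since $Lb=c_0\sqrt{mh}\le1$, we have $L^{k-3}b^k\le Lb^4\le\tau$.

This proves (8), and with it property 1.

### C.4 The alternative task distribution

In either case, let $\sigma_\theta$ be the image of $\sigma$ under $x\mapsto q_x$, and set
$$\mathcal D'=\mathcal D+c_1\int_B^{B+h/2}\sigma_\theta\,\mathrm d\theta.$$
The negative atoms remove tasks of the family with parameter density $O(c_1)$. Hence $\mathcal D'$ is a probability measure for a small constant $c_1$. Property 3 gives $S_{\mathcal D}(B)-S_{\mathcal D'}(B)\gtrsim h$.

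Let $f$ and $f'$ be the densities of one task's $m$ returns under $\mathcal D$ and $\mathcal D'$. The interval $\Theta_w=\Theta\cap[B-w,B+w]$ has length $\asymp w$. Thus $f\gtrsim w\operatorname{avg}_{\vartheta\in\Theta_w}p_\vartheta^{\otimes m}$, and Jensen's inequality gives
$$\frac1f\lesssim\frac1w\operatorname*{avg}_{\vartheta\in\Theta_w}\frac1{p_\vartheta^{\otimes m}}.$$
For $\vartheta\in\Theta_w$, (R1) and $h\le w$ give $\sqrt m\|p-p_\vartheta\|_2\lesssim1$. Apply Lemma C.2 with $p'=p_\vartheta$, and then Minkowski's inequality in $\theta$:
$$\chi^2=\int\frac{(f'-f)^2}f\lesssim\frac{h^2\tau^2}w=m^{9/2}h^{4\alpha+4}.$$
This proves Proposition C.1.

For part (a), build $\mathcal D'$ from the atoms of Section C.2 with $K=2$ and a small constant $h$. Properties 2 and 3 hold as before. For $m\le3$, the product $q_{x(t)}^{\otimes m}$ has degree at most three in $t$, so the fourth difference $\sigma$ annihilates it. Then $f'=f$, while the two safety levels differ by a constant. ∎

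## D Proof of Theorem 5.2

**The certificate.** Let $\mathcal I$ be the set of dyadic subintervals of $[0,1]$ of length at least $1/n$, so $|\mathcal I|\le2n$. For $k\in\{0,1,2\}$ and $I,I'\in\mathcal I$, let $\hat A_k(I,I')$ be the average over tasks of
$$\mathbf 1\{X_3\in I,\,X_4\in I'\}\prod_{j\le k}X_j.$$
Its expectation is $A_k(I,I')=\mathbb E[J^kP(I)P(I')]$.

Put $\zeta=\sqrt{\ln(24n^2/\delta)/n}$, and define $r=2\zeta\sqrt{\hat A}+\zeta^2$ entrywise. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all entries satisfy $|\sqrt{\hat A}-\sqrt A|\le\zeta$. On this event,
$$|\hat A-A|\le r\le2\zeta\sqrt A+3\zeta^2.\tag{9}$$

Call a triple $Q=(Q_0,Q_1,Q_2)$ of real matrices indexed by $\mathcal I$ *feasible* if
$$\sum_kt^k\,v^\top Q_kv\le\mathbf 1\{t\ge B\}$$
for all $t\in[0,1]$ and all $v\in\mathbb R^{\mathcal I}$ with $v_{[0,1]}=1$. Define $\hat S(B)$ as the supremum of $\sum(Q\hat A-|Q|r)$ over feasible $Q$, capped at 1. The sum runs over all entries.

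**Soundness.** By (9), the objective is at most $\sum QA$. Take $t=J$ and $v_I=P(I)$ in the feasibility condition and average over tasks. This gives $\sum QA\le S_{\mathcal D}(B)$ for every $B$.

**Tightness.** We may assume $\zeta\le1/2$. Put $\varepsilon=\zeta^{1/(2\alpha+2)}$ and use Appendix A with $M=k=0$. Then $\chi_0=1$ and $T_0=e_0=0$, and no constant depends on $B$.

Let $g_z^{[j]}$ be the piecewise average of $g_z$ over the dyadic intervals of length $2^{-j}$. Choose $j_*$ with $\zeta\le2^{-j_*}<2\zeta$. Telescoping over levels gives $g_z^{[j_*]}=\sum_Ic_z(I)\mathbf 1_I$. For $I$ of length $2^{-j}$, the coefficient $c_z(I)$ is the value of $g_z^{[j]}-g_z^{[j-1]}$ on $I$, with $g_z^{[-1]}=0$.

Since $\|g_z-g_z^{[j]}\|_1\le2^{-j}\mathrm{TV}(g_z)$, (3) yields
$$\sum_I|c_z(I)|\,|I|^{1/2}\lesssim\sum_{j\ge0}2^{j/2}\min\big(d^{-\alpha},\,2^{-j}d^{-\alpha-1}\big)\lesssim d^{-\alpha-1/2}.\tag{10}$$

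Substitute $u_z=\sum_Ic_z(I)v_I$ into $\Phi_0(t,u)$. The result has degree at most two in $t$ and at most two in $v$. Multiplying its lower-degree terms by powers of $v_{[0,1]}=1$ turns it into a triple $Q$. This triple is feasible by Lemmas A.1 and A.2.

For a task $p_\theta$ and $v_I=P(I)$, we have $|R_z|\lesssim\|g_z-g_z^{[j_*]}\|_1\lesssim\zeta d^{-\alpha-1}$. The two lemmas and (2) give
$$S_{\mathcal D}(B)-\sum QA\lesssim\varepsilon+\zeta^2\varepsilon^{-2\alpha-2}\lesssim\varepsilon.$$

Only intervals of length at least $\zeta$ occur in $Q$, and $A_k(I,I')\le\kappa^2|I||I'|$. By (9), $r\lesssim\zeta|I|^{1/2}|I'|^{1/2}$ on these entries. Then (10) gives
$$\sum|Q|r\lesssim\zeta\int d^{-2\alpha-2}\,\mathrm d\nu\lesssim\zeta\varepsilon^{-2\alpha-1}=\varepsilon.$$
Therefore $\hat S(B)\ge\sum QA-2\sum|Q|r\ge S_{\mathcal D}(B)-C\varepsilon$. ∎

## E Regularity of the Example

Let $Z$ be the sum of the disturbances and $\phi$ its density. Then $p_\theta(x)=\frac12+\frac12\phi(x-2\theta+\frac12)$. This density has mean $\theta$ and is bounded above and below.

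The function $\phi$ is a spline of degree $\alpha-1$, with finitely many knots and bounded weak derivatives up to that order. Its differences of order $j<\alpha$ are $O(h^j)$. Its difference of order $\alpha$ is $O(h^{\alpha-1})$ and vanishes outside a set of measure $O(h)$. This proves (R1).

For (R2), put $F(s)=2f(s/2+1/4)$ on $[1/4,3/4]$. Extend $F$ to a function supported in $[0,1]$ by higher-order reflection and a smooth cut-off. This extension is linear, and it is bounded on the Sobolev spaces $W^{\alpha,1}$ and $W^{\alpha+1,1}$. With $\ell=1/(2\alpha)$, define
$$(\mathcal TF)(x)=\ell\sum_{j\ge0}F'\big(x-(j+\tfrac12)\ell\big).$$
The sum is locally finite, and its average over $[s-\ell/2,s+\ell/2]$ telescopes to $F(s)$. Hence $G=\mathcal T^\alpha F$ satisfies $\mathbb E\,G(s+Z)=F(s)$.

On $[0,1]$, the function $G$ is a fixed finite linear combination of translates of $F^{(\alpha)}$. It follows that $g_f=G-\frac12\int_0^1G$ satisfies both norm bounds in (R2). Finally, $\int g_fp_\theta=\frac12F(2\theta-\frac12)=f(\theta)$. ∎
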